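# Efficiently Learning do-Shapley Values: A Pathwidth Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-Shapley value explains a structural causal model (SCM) by averaging the effects of all $2^d$ interventions on its $d$ features. In practice, the SCM must be learned from observational data. Witter et al. (2026) showed that unlimited data suffice once the $d$ singleton interventions are identifiable. We determine when polynomially many samples suffice, for discrete SCMs of bounded degree whose mechanisms are bounded away from zero.

Suppose that the singletons are identifiable and that the bottlenecks of the graph are nested to bounded depth. The second condition always holds when explaining a predictor that reads every feature. For any minor-closed class of confounding graphs, we prove that do-Shapley values can be learned from polynomially many samples **if and only if the class has bounded pathwidth**. In that case we give a polynomial-time algorithm, with no limit on the size of confounded components or of interventions. Otherwise, $\exp(d^{0.99})$ samples can be necessary, even with experiments on up to $d^{0.99}$ features at a time. The depth condition cannot be dropped: a directed chain with confounding of pathwidth one can require $\exp(\Omega(d))$ samples.

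## 1 Introduction

A causal explanation describes how an outcome would respond to actions that were never taken. An SCM makes this precise (Pearl, 2009). Given an instance $x$ and an outcome $Y$, each coalition $S\subseteq[d]$ has the value
$$\nu(S)=\mathbb E[Y\mid \mathrm{do}(X_S=x_S)].$$
The do-Shapley value (Heskes et al., 2020; Jung et al., 2022) is the Shapley value of this game. In the form of Owen (1972),
$$\phi_i=\int_0^1\mathbb E\big[\nu(S_t\cup\{i\})-\nu(S_t)\big]\,dt,\tag{1}$$
where $S_t$ contains each feature other than $i$ independently with probability $t$.

Witter et al. (2026) compute $\phi$ from a given SCM in time linear in its number $r$ of irreducible sets. They also prove that every $\nu(S)$ is identifiable as soon as every $\nu(\{j\})$ is. We call this condition the *singleton test*. It supports a natural workflow: run the test, fit an SCM to the data, and explain the fitted SCM (Parafita et al., 2025).

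Identifiability assumes that the observational distribution is known exactly. However, a typical coalition in (1) fixes a linear number of features, in a configuration that a dataset of polynomial size is very unlikely to contain. Without hidden confounders this is harmless, since each mechanism can be estimated separately. With confounders, the sample bound of Bhattacharyya et al. (2021) is exponential both in the size of the confounded components and in the number of intervened variables. So when does passing the test mean that the explanation can be learned?

The answer involves two parameters, and $r$ is not one of them. The first is the *pathwidth* $\omega$ of the graph of hidden confounders. It is bounded, for example, when confounders only link features that are close in some ordering. The second is the *bottleneck depth* $h$, which measures how deeply single features screen other features off from $Y$. We establish three results.

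**1. Learning at Bounded Pathwidth:** If the singleton test passes and $\omega$ is bounded, then $(d^{h+1}/\varepsilon)^{O(1)}$ observational samples determine all $2^d$ coalition values to within $\varepsilon$. For bounded $h$, the do-Shapley values can be learned in polynomial time (Theorem 4.1). The main tool is an extrapolation formula. It recovers every conditional probability, including those at configurations far from all of the data.

**2. A Dichotomy:** If the confounders form a tree, two SCMs can be almost indistinguishable under every intervention on $d^{0.99}$ features and still have well-separated do-Shapley values (Theorem 5.1). Hence, among minor-closed classes, bounded pathwidth is exactly the boundary of learnability (Corollary 5.2).

**3. The Cost of Bottlenecks:** A directed chain with $r=d+1$ and $\omega=1$ can pass the test and require $\exp(\Omega(d))$ samples (Theorem 5.3). On this graph, overlooking one exponentially weak confounder can change a do-Shapley value by a constant.

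The upper bounds also cover other probabilistic values and interaction indices (Section 6).

### 1.1 Additional Related Work

We use the factorization of Tian and Pearl (2002) and the hedge criterion of Shpitser and Pearl (2006). Jung et al. (2022) give robust statistical estimators of do-Shapley values for particular graph families.

The closest finite-sample results are those of Bhattacharyya et al. (2020, 2021). They learn interventions on boundedly many variables when confounded components have bounded size, and the second paper asks whether the dependence on these parameters can be improved. We remove both restrictions at bounded pathwidth. Our assumptions differ from theirs in two ways: we place positivity on the mechanisms rather than on observed marginals, and we also bound out-degrees.

Schulman and Srivastava (2016) showed that identification can have condition number $\exp(d^{0.49})$; see also Gordon et al. (2021). Condition numbers concern small relative perturbations. Our sample lower bounds instead need two SCMs on the same bounded-degree graph, with uniformly positive mechanisms and a constant additive gap.

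Several of our tools come from elsewhere.

- Extrapolation through a zero-free region is the method of Barvinok (2016). Patel and Regts (2017) made it polynomial-time using connected subgraphs.
- Our zero-freeness proof is a cone-contraction argument in the style of Birkhoff (1957) and Rugh (2010).
- Deducing decay of correlations from analyticity is classical (Dobrushin and Shlosman, 1987).
- Node-wise regression is standard for Markov random fields (Klivans and Meka, 2017).
- The tree construction uses secret sharing (Shamir, 1979) and its tolerance to errors (McEliece and Sarwate, 1981).
- The chain construction nests copies of the napkin graph (Pearl and Mackenzie, 2018).

## 2 Reformulating do-Shapley Values via Conditionals

The features $X_1,\dots,X_d$ take finitely many values and are numbered in topological order. The known graph $G$ has directed and bidirected edges. Its bidirected edges form the *confounding graph* $H$ on $[d]$. Each edge of $H$ carries an independent latent variable with an arbitrary, unknown distribution.

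Feature $j$ is drawn from an unknown mechanism $p_j(v_j\mid v_{\mathrm{pa}(j)},U_j)$, where $U_j$ collects the latents on the edges at $j$. The outcome $Y=f(X)\in[0,1]$ is a known function of its parents. Every feature is an ancestor of $Y$.

**Definition 2.1 (Regularity).** An SCM is *$(\Delta,\eta)$-regular* if every $p_j\ge\eta$, and every feature has at most $\Delta$ parents, at most $\Delta$ children among the features, and at most $\Delta$ neighbors in $H$.

In particular, each alphabet has size at most $1/\eta$. The outcome may have any number of parents.

**Definition 2.2 (Pathwidth and depth).** The graph $H$ has *pathwidth* at most $\omega$ if its vertices can be assigned closed intervals so that adjacent vertices get intersecting intervals and no point lies in more than $\omega+1$ intervals.

A feature $s$ is a *bottleneck* for a feature $i\ne s$ if every directed path from $i$ to $Y$ contains $s$. The *level* of $s$ is $0$ if it is a bottleneck for no feature. Otherwise, it is one more than the largest level of a feature for which it is a bottleneck. The *bottleneck depth* $h$ is the largest level.

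If every feature is a parent of $Y$, then $h=0$.

For $A\subseteq[d]$ and $j\in A$, define
$$Q[A](v)=\mathbb E_U\prod_{i\in A}p_i(v_i\mid v_{\mathrm{pa}(i)},U_i),\qquad \pi_{A,j}(v)=\frac{Q[A\cap[j]](v)}{Q[A\cap[j-1]](v)}.$$
Here $Q[A]=\prod_{j\in A}\pi_{A,j}$ is the law of $X_A$ when all other features are intervened on, and the $\pi_{A,j}\ge\eta$ are its conditionals. The observational distribution is $P=Q[[d]]$.

The *districts* of $A$ are the connected components of $H[A]$. Different districts share no latents, so $Q[A]$ is the product of $Q[D]$ over the districts $D$. Hence $\pi_{A,j}=\pi_{D,j}$ whenever $D\ni j$ is a union of districts of $A$.

Call $L\subseteq A$ *removable* if no node of $L$ has a child in its own district of $A$. In that case, summing $Q[D]$ over $v_{L\cap D}$ gives $Q[D\setminus L]$ for each district $D$. The same holds for $D\cap[j]$. So, for $j\in D\setminus L$,
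$$\pi_{A\setminus L,j}=\frac{\sum\prod_{i\in D,\,i\le j}\pi_{A,i}}{\sum\prod_{i\in D,\,i<j}\pi_{A,i}},\tag{2}$$
where both sums run over $v_{L\cap D\cap[j]}$.

Following Witter et al. (2026), the *closure* $\bar S$ consists of the features whose directed paths to $Y$ all meet $S$. It satisfies $\nu(S)=\nu(\bar S)$. The next lemma refines their singleton theorem by counting the rounds that identification needs.

**Lemma 2.3.** Suppose that $G$ passes the singleton test, and fix $S$. Let $L_\ell$ be the set of nodes in $\bar S$ of level $\ell$. Put $A_0=[d]$ and $A_{\ell+1}=A_\ell\setminus L_\ell$. Then $L_\ell$ is removable from $A_\ell$ for each $\ell$, and $A_{h+1}=[d]\setminus\bar S$.

*Proof.* Let $s\in L_\ell$. Every feature for which $s$ is a bottleneck lies in $\bar S$ and has smaller level, so it has already been removed. Therefore every node of $A_\ell\setminus\{s\}$ has a directed path to $Y$ in $G$ that avoids $s$.

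Suppose that a simple bidirected path in $A_\ell$ joins $s$ to a child $c$. Let $F$ be this path together with the edge $s\to c$, and let $F'=F-s$. Both graphs are connected by bidirected edges, each of their nodes has at most one child, and they have the same childless nodes. These nodes reach $Y$ avoiding $s$, and only $F$ contains $s$. Thus $(F,F')$ is a hedge for the effect of $s$ on $Y$. An effect with a hedge is not identifiable (Shpitser and Pearl, 2006, Theorem 4), which contradicts the test. ∎

Formula (2) evaluates conditionals at atypical configurations, so we need to learn them everywhere.

## 3 Learning Every Conditional

In Sections 3 and 4 and Appendix A, the SCM is $(\Delta,\eta)$-regular, $H$ has pathwidth at most $\omega$, and $d\ge2$. Constants depend only on $(\Delta,\eta,\omega)$, and $C$ may change between occurrences. Running times count real arithmetic operations, including $\exp$ and $\log$.

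Let $g_j(v)=\log P(v_j\mid v_{<j})$. The key lemma expresses $g_j$ at any target $y$ through its values near any other configuration $v$.

**Lemma 3.1 (Extrapolation).** Given the graph, $j$, and $\delta\in(0,\frac12)$, one can compute in time $\mathrm{poly}(d/\delta)$ a family $\mathcal J$ of subsets of $[j]$ and real weights $c_J$ with
$$|\mathcal J|\le\delta^{-C},\qquad \max_{J\in\mathcal J}|J|\le C\log(1/\delta),\qquad \sum_{J}|c_J|\le\delta^{-C}.$$
For every regular SCM on the graph and all configurations $v,y$, they satisfy
$$\Big|g_j(y)-\sum_{J\in\mathcal J}c_J\,g_j(y_J,v_{-J})\Big|\le\delta.\tag{3}$$

The proof is in Appendix A. We use the lemma twice. With $v$ fixed, it provides a small regression model for $g_j$. With $v$ drawn from the data, it turns accuracy on average into accuracy everywhere.

> **Algorithm 1: `LearnConditionals`**
>
> **Input:** samples from $P$, the graph, and an accuracy $\delta$.
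>
> For each $j$:
> 1. **Fit.** Let $\mathcal J'$ be the family from Lemma 3.1 at accuracy $\delta'=(\delta/d)^{C'}$, for a large constant $C'$. Let $\chi(y)$ list the indicators $\mathbf 1[y_J=a]$ for all $J\in\mathcal J'$ and all $a$. Fit $p_\theta(y_j\mid y_{<j})\propto e^{\theta\cdot\chi(y)}$ by stochastic gradient descent on the log loss. Set $\tilde g_j=\log\max(p_\theta,\eta)$.
> 2. **Extrapolate.** Take $\mathcal J$ and $c_J$ at accuracy $\delta/6$. With fresh samples $X^1,\dots,X^N$, set
> $$\hat g_j(y)=\sum_{J\in\mathcal J}c_J\,\frac1N\sum_{l=1}^N\tilde g_j(y_J,X^l_{-J}).$$
> 3. **Normalize** $e^{\hat g_j(y)}$ over $y_j$ to obtain $\hat\pi_j(y)$.

**Theorem 3.2.** Algorithm 1 uses $(d/\delta)^C$ samples and time, and its outputs can be evaluated within the same time. With probability at least $1-\delta$, we have $|\log\hat\pi_j(y)-g_j(y)|\le\delta$ for all $j$ and all configurations $y$.

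*Proof.* Apply (3) at accuracy $\delta'$ with a fixed $v$. Since $|g_j|\le\log(1/\eta)$, this gives a vector $\theta^*$ with $|\theta^*\cdot\chi-g_j|\le\delta'$ everywhere. Its norm and dimension are at most $\delta'^{-C}$. The expected KL divergence of $p_{\theta^*}$ from the true conditional is therefore at most $2\delta'$.

For a convex $\rho$-Lipschitz loss, averaged stochastic gradient descent with $n$ samples has expected loss within $B\rho/\sqrt n$ of any parameter of norm at most $B$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Here $\rho\le2\max\|\chi\|$, so $\delta'^{-C}$ samples give expected KL divergence at most $3\delta'$.

Let $e_j=\mathbb E_{X\sim P}|\tilde g_j(X)-g_j(X)|$. The logarithm is $1/\eta$-Lipschitz on $[\eta,1]$, so Pinsker's inequality gives $\mathbb E\,e_j\le\eta^{-1}\sqrt{3\delta'/2}$.

Changing one coordinate of $v$ affects at most $\Delta+1$ mechanisms. It therefore changes $P(v)$ by a factor of at most $\eta^{-(\Delta+1)}$. Summing over $v_J$ gives $P(v_{-J})\le\eta^{-(\Delta+2)|J|}P(y_J,v_{-J})$. Hence, for every $y$,
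$$\sum_{J\in\mathcal J}|c_J|\;\mathbb E_X\big|(\tilde g_j-g_j)(y_J,X_{-J})\big|\le\delta^{-C}e_j.$$
This $C$ does not depend on $C'$. For large $C'$, Markov's inequality makes the right side at most $\delta/6$ for all $j$, with probability at least $1-\delta/2$.

Step 2 involves at most $d\,\delta^{-C}$ distinct empirical means, one for each $(j,J,y_J)$. By Hoeffding's inequality with $N=(d/\delta)^C$, their weighted errors total at most $\delta/6$ for all $j$ and $y$, with probability at least $1-\delta/2$.

Averaging (3) over $v\sim P$ now gives $|\hat g_j-g_j|\le\delta/2$ everywhere. Normalization at most doubles this error. ∎

## 4 Learning do-Shapley Values

**Theorem 4.1.** Suppose that $G$ passes the singleton test and has bottleneck depth $h$. Let $\varepsilon\in(0,\frac12)$.

1. From $(d^{h+1}/\varepsilon)^C$ observational samples one can, with probability at least $2/3$, estimate every $\nu(S)$ and every $\phi_i$ to within $\varepsilon$. This holds simultaneously for all instances $x$ and all $[0,1]$-valued functions $f$ of the parents of $Y$.
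2. For fixed $h$, and given $x$ and $f$, one can estimate all $\phi_i$ to within $\varepsilon$, with probability at least $2/3$, using $\mathrm{poly}(d/\varepsilon)$ samples, time, and calls to $f$.

*Proof of part 1.* Run Algorithm 1, and apply (2) along the $h+1$ rounds of Lemma 2.3. A sum of positive terms has logarithmic error at most the largest error of a term. Each round therefore multiplies the largest logarithmic error by at most $2d$.

We obtain every $Q[[d]\setminus\bar S](v)$ with logarithmic error at most $d(2d)^{h+1}\delta$. Choose $\delta$ to make this $\varepsilon/4$. Then each $\nu(S)=\nu(\bar S)$ has error at most $\varepsilon/2$, and (1) bounds the error in $\phi_i$ by $\varepsilon$. ∎

The sums in (2) can have exponentially many terms. To avoid them, we run the learner again on synthetic data.

*Proof of part 2.* For $D\subseteq[d]$, let $P^D$ be the observational distribution after all mechanisms outside $D$ are replaced by uniform ones. This is a regular SCM on the same graph. Its conditionals are $\pi_{D,j}$ for $j\in D$ and uniform elsewhere.

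Suppose that we know the $\pi_{A,j}$ and that $L$ is removable from $A$. For each district $D$ of $A$, sample from $P^D$ one coordinate at a time. Then redraw the coordinates in $L\cap D$ uniformly. The result has law $P^{D\setminus L}$. Running Algorithm 1 on such samples learns $\pi_{D\setminus L,j}=\pi_{A\setminus L,j}$ for all $j\in D\setminus L$.

To reach accuracy $\delta$, this call needs $N=(d/\delta)^C$ samples. If the $\pi_{A,j}$ are only known with logarithmic error $\delta/(dN)$, the synthetic dataset is within total variation distance $\delta$ of an exact one. The call then fails with probability at most $2\delta$.

Each round thus costs only a polynomial loss in accuracy. For fixed $h$ and any $S$, we can sample from $Q[[d]\setminus\bar S]$ in polynomial time, with any inverse-polynomial error and failure probability. We estimate (1) from $O(\varepsilon^{-2}\log d)$ random coalitions per feature. Hoeffding's inequality and a union bound finish the proof. ∎

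## 5 Identifiability Without Learnability

Neither pathwidth nor depth can be dropped from Theorem 4.1.

**Theorem 5.1.** For every $\xi\in(0,1)$ there are $\Delta,\eta$ such that the following holds for infinitely many $d$. There is a graph that passes the singleton test, has $h=0$, and has a forest as its confounding graph. On it there are a function $f$, an instance $x$, and two $(\Delta,\eta)$-regular SCMs such that:

1. under every intervention on at most $d^\xi$ features, including the empty one, the two laws of $X$ are within total variation distance $\exp(-d^\xi)$;
2. one do-Shapley value differs between them by more than $10^{-3}$.

The construction, given in Appendix B, shares a secret recursively down the tree. Small interventions expose too few shares to reveal it. A constant fraction of the coalitions in (1) expose enough to decode it despite the noise.

By a coupling argument, $N$ samples from adaptively chosen experiments of this size distinguish the two models with advantage at most $N\exp(-d^\xi)$. Accuracy $1/2000$ with probability $2/3$ therefore requires $N\ge\frac13\exp(d^\xi)$.

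**Corollary 5.2 (Dichotomy).** Fix $h\ge0$ and a minor-closed class $\mathcal H$ of graphs. Consider the causal graphs that pass the singleton test, have bottleneck depth at most $h$, and have $H\in\mathcal H$. The following are equivalent.

1. For all $\Delta,\eta$, the do-Shapley values of $(\Delta,\eta)$-regular SCMs on these graphs can be learned from $\mathrm{poly}(d/\varepsilon)$ observational samples.
2. For all $\Delta,\eta$, they can be learned in $\mathrm{poly}(d/\varepsilon)$ time.
3. The class $\mathcal H$ has bounded pathwidth.

*Proof.* Theorem 4.1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. Graphs that exclude a fixed forest as a minor have bounded pathwidth (Robertson and Seymour, 1983). If 3 fails, then $\mathcal H$ contains every forest, and Theorem 5.1 rules out 1. ∎

Next we consider depth. Bottlenecks reduce $r$ and so make exact computation cheap, but they can make learning very expensive.

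**Theorem 5.3.** There are absolute constants $c,\eta>0$ such that the following holds for infinitely many $n$. Consider the graph on $d=2n$ features
$$W_1\to Z_1\to W_2\to Z_2\to\cdots\to W_n\to Z_n\to Y,$$
with $W_{k-1}\leftrightarrow W_k$ and $W_{k-1}\leftrightarrow Z_k$ for $2\le k\le n$. This graph passes the singleton test and has $\omega=1$. For a suitable $f$ and $x$, it carries two $(3,\eta)$-regular SCMs whose observational distributions satisfy $|P'(v)/P(v)-1|\le e^{-cd}$ for all $v$, while one do-Shapley value differs by at least $c$.

Constant accuracy therefore requires $\exp(\Omega(d))$ samples. The proof is in Appendix C. We design a block on which one step of identification amplifies errors. We then show that the amplified errors are realized by an actual SCM.

## 6 Generalizations

**a) Other attributions.** Part 1 of Theorem 4.1 controls every $\nu(S)$. It therefore covers all probabilistic values, such as Banzhaf values. It also covers Shapley interaction indices of order $m$, with error at most $2^m\varepsilon$.

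**b) Measured outcomes.** The outcome can be a random, possibly confounded node that obeys Definition 2.1. Treat it as an extra feature that is never intervened on, and let $f$ read it. This increases $h$ by one.

**c) Misspecified graphs.** Witter et al. (2026) raise the question of sensitivity to an incorrect graph. Appendix C gives an SCM on the graph of Theorem 5.3 with one extra, exponentially weak confounder $W_1\leftrightarrow Z_1$. An analyst who omits this edge passes the singleton test and finds an SCM that fits the observational distribution exactly. One of the reported do-Shapley values is nevertheless wrong by a constant.

## Conclusion

At bounded bottleneck depth, bounded pathwidth characterizes the minor-closed confounding structures on which identifiable do-Shapley values are learnable. The statistical and computational boundaries coincide.

Our exponent $C$ is large, and we make no claim that the algorithm is practical. Some growth is unavoidable, since Appendix B forces $C$ to be at least exponential in $\omega$. Finding the best exponent remains open. So does the case of unbounded depth when the confounding graph is a union of paths.

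## A Delayed Proofs

This appendix proves Lemma 3.1. Auxiliary notation is local to each appendix.

### A.1 Segments

A vertex ordering has *width* at most $\kappa$ if at most $\kappa$ edges cross each gap between consecutive vertices. Order the vertices of $H$ by the left endpoints of their intervals. If an edge crosses a gap, the interval of its earlier endpoint contains the left endpoint of the first interval after the gap. The width is therefore at most $\kappa=\Delta(\omega+1)$. This ordering need not be topological.

Cut an ordering of width $\kappa\ge1$ into consecutive *segments* $I_1,I_2,\dots$ as follows. Let $E_{i-1}$ be the set of edges crossing the gap just before $I_i$. End $I_i$ at the rightmost endpoint of an edge in $E_{i-1}$, or after one vertex if $E_{i-1}$ is empty. Then:

- every edge of $E_i$ joins $I_i$ to $I_{i+1}$;
- the graph induced on $I_i$ has width at most $\kappa-1$, because one edge of $E_{i-1}$ crosses all its internal gaps.

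Let $N_\kappa(R)$ be the largest size of a ball of radius $R$ at width $\kappa$. A ball meets at most $2R+1$ segments. Within a segment, it is covered by balls of the induced graph around the center and the at most $2\kappa$ entry points. Hence $N_\kappa(R)\le(2R+1)(2\kappa+1)N_{\kappa-1}(R)$. Since $N_0=1$, balls in $H$ grow polynomially.

### A.2 A zero-free region

Let $\mathcal K(L,\zeta)=\{z\in\mathbb C:1/L\le|z|\le L,\ |\arg z|\le\zeta\}$.

**Lemma A.1.** For all $\kappa\ge0$ and $L\ge1$ there is $\Lambda$ such that, for every $\theta>0$, some $\zeta>0$ has the following property. On a graph of width at most $\kappa$ with independent edge latents, let each $F_j(U_j)$ take values in $\mathcal K(L,\zeta)$. Then $Z=\mathbb E\prod_jF_j\ne0$. Moreover, replacing one $F_j$ by another such function multiplies $Z$ by an element of $\mathcal K(\Lambda,\theta)$.

*Proof.* We use induction on $\kappa$. For $\kappa=0$ the factors are constants, so we take $\Lambda=L^2$ and $\zeta=\theta/2$.

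For $\kappa\ge1$, let $K_i(u,u')$ be the expectation of $\prod_{j\in I_i}F_j$ with the latents on $E_{i-1}$ and $E_i$ fixed to $u$ and $u'$. Changing $(u,u')$ and replacing one factor alters at most $2\kappa+1$ factors of the segment. By induction, after dividing each $K_i$ by a nonzero constant, we may assume that it takes values in $\mathcal K(B,\alpha)$, both before and after the replacement. Here $B$ depends only on $(\kappa,L)$, and $\alpha$ can be made arbitrarily small by shrinking $\zeta$.

Choose $0<\beta\le\min(\theta/6,1/3)$, and then $0<\alpha\le\beta$, so that
$$(1-B^{-2})\tan\beta+2\alpha\le\beta.\tag{4}$$
Define $m_0=1$ and $m_i(u')=\mathbb E_u[m_{i-1}(u)K_i(u,u')]$. We claim that each $m_i$ is nowhere zero and takes values in some sector of half-angle $\beta$.

Suppose this holds for $m=m_{i-1}$, and rotate so that $|\arg m|\le\beta$. Put $n(u')=\mathbb E_u[m(u)|K_i(u,u')|]$. Then $\tan\arg n(u')$ is the average of $\tan\arg m(u)$ with weights proportional to $\mathrm{Re}\,m(u)\,|K_i(u,u')|$.

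For every $u'$, these normalized weights are at least $B^{-2}$ times the normalized weights $\mathrm{Re}\,m(u)$. So $\tan\arg n$ varies over an interval of length at most $2(1-B^{-2})\tan\beta$, and so does $\arg n$. Also,
$$|m_i-n|\le\alpha\,\mathbb E_u|m||K_i|\le\alpha|n|/\cos\beta.$$
Thus $m_i\neq0$, and its argument is within $2\alpha$ of that of $n$. The claim follows from (4).

The same claim holds for the functions $m_i'$ computed from the right end. Let $I_i$ contain the replaced factor. Up to a fixed nonzero constant,
$$Z=\mathbb E\big[m_{i-1}(u)K_i(u,u')m'_i(u')\big].$$
Before and after the replacement, the integrand lies in one common sector of half-angle $3\beta\le1$. Hence $Z\ne0$, and its argument changes by at most $6\beta\le\theta$. Its modulus changes by a factor of at most $B^2/\cos 1\le 2B^2=:\Lambda$. ∎

For $0<\rho\le1$, let $\Omega_\rho$ be the open complex $\rho$-neighborhood of $[0,1]$. Put $a=\rho/2$ and
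$$\gamma_\rho(z)=-a\log\big(1-(1-e^{-1-1/a})z\big).$$
On the closed unit disk, its real part lies in $[-a\log2,1+a]$ and its imaginary part lies in $[-a\pi/2,a\pi/2]$. So it maps the disk into $\Omega_\rho$. Also $\gamma_\rho(0)=0$, and $\gamma_\rho(z_\rho)=1$ for some $z_\rho\in(0,1)$.

### A.3 Decay of mixed differences

Fix $j$ and $y$. Let $\partial_ig(v)=g(y_i,v_{-i})-g(v)$, and let $\partial_I=\prod_{i\in I}\partial_i$. Let $\tau(I)$ be the smallest size of a set $T\subseteq[j]$ that contains $j$, is connected in $H$, and satisfies $I\subseteq T\cup\mathrm{pa}(T)$. Set $\tau(I)=\infty$ if there is no such set.

**Lemma A.2.** There are constants $C_0,C_1\ge1$ and $c>0$ such that, for all $m,K\ge0$,
$$\sum_{|I|=m,\ \tau(I)>K}\|\partial_Ig_j\|_\infty\le C_0\,C_1^m\,e^{-cK}.\tag{5}$$

*Proof.* Define $Z_T(t,v)=\mathbb E\prod_{i\in T}(1-t+tp_i)$, so that $Z_T(1,v)=Q[T](v)$. For real $t\in[0,1]$, each factor lies in $[\eta,1]$. Apply Lemma A.1 with $L=2/\eta$ and $\theta=1$, taking the factors outside $T$ to be $1$. This gives a constant $\rho$ such that no $Z_T$ vanishes on $\Omega_\rho$.

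Choose the logarithms that vanish at $t=0$. By the replacement bound in Lemma A.1, the analytic function
$$g_j(t,v)=\log Z_{[j]}(t,v)-\log Z_{[j-1]}(t,v)$$
is bounded on $\Omega_\rho$ by $C_0=1+\log\Lambda$. At $t=1$ it equals $g_j(v)$.

Let $\psi_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\log Z_{T'}$. By Möbius inversion, $g_j(t,v)=\sum_{j\in T\subseteq[j]}\psi_T$. These terms have three properties.

- If $T$ is disconnected in $H$, then $\psi_T=0$, because the logarithms add over components.
- We have $\psi_T=O(t^{|T|})$. Indeed, if each factor gets its own variable $t_i$, then $\psi_T$ vanishes whenever $t_i=0$ for some $i\in T$.
- The term $\psi_T$ depends only on $v_{T\cup\mathrm{pa}(T)}$.

Consequently, $\partial_Ig_j(t,v)$ vanishes to order at least $\tau(I)$ at $t=0$. It is bounded by $2^{|I|}C_0$. Compose it with $\gamma_\rho$ and apply the Schwarz lemma. Writing $z_\rho=e^{-2c}$, we obtain
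$$\|\partial_Ig_j\|_\infty\le C_0\,2^{|I|}e^{-2c\tau(I)}.$$

It remains to sum over $I$. Take a set $T$ attaining $\tau(I)$. Assign each $i\in I$ an anchor in $T$, either $i$ itself or a child of $i$. List the $m$ anchors $a_1,\dots,a_m$, with multiplicity, along a depth-first tour of a spanning tree of $T$ from $a_0=j$. Then $\sum_l\mathrm{dist}_H(a_{l-1},a_l)\le2\tau(I)$. Each anchor leaves at most $\Delta+1$ choices for $i$. Therefore
$$\sum_{|I|=m}e^{-c\tau(I)}\le\Big((\Delta+1)\sum_{R\ge0}N_\kappa(R)e^{-cR/2}\Big)^m.$$
The series converges by Section A.1. Combining the last two displays gives (5). ∎

### A.4 Proof of Lemma 3.1

Fix $v$ and $y$, and consider the polynomial
$$F(t)=\prod_i(1+t\partial_i)\,g_j(v)=\sum_It^{|I|}\partial_Ig_j(v).$$
It satisfies $F(1)=g_j(y)$. For $t_0\in[0,1]$,
$$F(t_0+s)=\sum_Is^{|I|}\prod_{i\notin I}(1+t_0\partial_i)\,\partial_Ig_j(v).$$
Each $1+t_0\partial_i$ is an averaging operator, so it does not increase the supremum norm. By (5) with $K=0$, we have $|F|\le2C_0$ on $\Omega_\rho$, where now $\rho=1/(2C_1)$.

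By Cauchy's estimate, the Taylor coefficients of $F\circ\gamma_\rho$ have modulus at most $2C_0$. Truncate this series at degree $k$ and evaluate it at $z_\rho$. The result is within $2C_0z_\rho^{k+1}/(1-z_\rho)$ of $g_j(y)$. Since $\gamma_\rho(0)=0$, the result equals
$$\sum_{|I|\le k}b_{|I|}\,\partial_Ig_j(v),\qquad b_m=\sum_{l\le k}z_\rho^l\,[z^l]\gamma_\rho(z)^m.$$
Because $|\gamma_\rho|\le2$, we have $|b_m|\le2^m/(1-z_\rho)$.

Choose $k=O(\log(1/\delta))$ so that the truncation error is at most $\delta/2$. By (5), discarding the sets with $\tau(I)>K$ costs at most $C^ke^{-cK}$. This is at most $\delta/2$ for some $K=O(\log(1/\delta))$.

Encoding connected sets by walks shows that at most $(\Delta+1)^{2K}$ of them contain $j$ and have size at most $K$. Each gives at most $2^{(\Delta+1)K}$ sets $I$. So at most $\delta^{-C}$ sets remain, and they can be listed in polynomial time. Finally, expand
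$$\partial_Ig_j(v)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}g_j(y_J,v_{-J})$$
and collect terms. The resulting weights $c_J$ obey the stated bounds. They do not depend on $v$, $y$, or the mechanisms. ∎

## B Confounding on Trees

This appendix proves Theorem 5.1.

**Construction.** Fix $k\ge4$ and a prime field $\mathbb F$ with more than $4k$ elements. Take the complete $4k$-ary tree of height $n$. Its nodes are features, and its edges are bidirected. The edge above node $u$ carries a uniform latent $U_u\in\mathbb F$. At the root, $U_u$ is a constant $\theta\in\{0,1\}$. The two SCMs differ only in $\theta$.

The *message* of a leaf $u$ is $U_u$. An internal node $u$ with tree children $u_1,\dots,u_{4k}$ privately draws a uniform polynomial $R_u$ of degree less than $k$ with $R_u(0)=U_u$. Its message is
$$\big(R_u(i)+U_{u_i}\big)_{i=1}^{4k}.$$

Each leaf has its own $2400$ binary parents, called *switches*. The switches are independent and equal $1$ with probability $p=2^{-18}/2400$. A leaf is *open* if one of its switches equals $1$. A closed leaf outputs a uniform value. Every other tree node outputs a uniform value with probability $1/400$, and its message otherwise.

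Add an independent fair bit $X_0$, and make all features parents of $Y$. The SCMs are regular with constants depending only on $k$, and $h=0$. No directed edge lies within a district. Hence every set is removable from the set of all features, and (2) shows that the singleton test passes.

**Small interventions.** Call a leaf *exposed* if it is open. Call an internal node exposed if at least $k$ of its tree children are exposed.

Condition on the switches. For now, ignore the noise of rate $1/400$ and any interventions on tree nodes. We claim that if $u$ is not exposed, then the law of the outputs in its subtree does not depend on $U_u$.

This is clear for a closed leaf. For an unexposed tree child $u_i$ of an internal node, induction shows that $U_{u_i}$ is uniform given the outputs in the subtree of $u_i$. It therefore masks $R_u(i)$ completely. The other children involve at most $k-1$ values $R_u(i)$, and these are jointly uniform whatever $U_u$ is. This proves the claim.

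Noise and interventions on tree nodes only overwrite outputs, in a way that does not depend on $\theta$. The distance between the two SCMs is therefore at most the probability that the root is exposed.

An exposed root requires a complete $k$-ary subtree of height $n$ whose $k^n$ leaves are all open. There are $\binom{4k}{k}^{(k^n-1)/(k-1)}\le2^{8k^n}$ such subtrees. If at most $k^n/2$ features are intervened on, at least half of these leaves must open without intervention. That has probability at most $(2^{-18})^{k^n/2}$. So the distance is at most $2^{-k^n}$.

We have $d=\Theta((4k)^n)$. Choose $k$ with $\log k/\log(4k)>\xi$. Then $k^n/2\ge d^\xi$ for large $n$, which proves part 1.

**Decoding.** Estimate each $U_u$ from the leaves upward. At a leaf, use its output. At an internal node, subtract the children's estimates from its output. Then look for a polynomial of degree less than $k$ that matches the result in at least $3k$ positions. There is at most one, since two would agree in at least $2k$ positions. Return its constant term, or $0$ if none exists.

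Let $x$ set $X_0$ and all switches to $1$, and let it be arbitrary on the tree. Intervene on each feature independently with probability $t\in I=(1/400,1/200)$. Call a tree node *faulty* if it is intervened on, hit by noise, or a closed leaf. Faults are independent, and each has probability at most
$$1/200+1/400+(1-1/400)^{2400}\le0.01.$$

Call a node *bad* if it is faulty or has more than $k$ bad tree children. Nodes that are not bad are decoded correctly. By induction on the height, a node is bad with probability at most
$$0.01+\binom{4k}{k}(0.02)^k\le0.01+(0.08e)^k\le0.02.$$

**The do-Shapley value.** Let $E$ be the event that the fraction of switches equal to $1$ lies in $p+(1-p)I$. Define
$$f=X_0\cdot\mathbf 1[E]\cdot\mathbf 1[\text{the root decodes to }1].$$
By (1), $\phi_0=\frac12\int_0^1\Pr_t[E\text{ and the root decodes to }1]\,dt$. As $n\to\infty$, the probability of $E$ tends to $1$ for $t\in I$ and to $0$ outside the closure of $I$.

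By dominated convergence, $\phi_0\ge0.98/800-o(1)$ when $\theta=1$, and $\phi_0\le0.02/800+o(1)$ when $\theta=0$. The gap exceeds $10^{-3}$ for large $n$. ∎

The tree has pathwidth at most $n$, and $\log d=O(n)$. Since it requires $2^{k^n}/3$ samples, the exponent in Theorem 4.1 must grow at least exponentially with $\omega$ for these $\Delta,\eta$.

## C Chains of Bottlenecks

This appendix proves Theorem 5.3. The confounding graph is a path with pendant leaves, together with the isolated node $Z_1$, so $\omega=1$. In a suffix of the chain that starts at $W_k$ or $Z_k$, the node $Z_k$ has no bidirected edge. The first node of every suffix is therefore removable. By (2), all suffixes are identifiable, and the singleton test passes.

### C.1 An amplifying block

A *state* is a pair $s=(u,\sigma)\in\{\pm1\}\times\{0,1\}$. Under the law $\mu_0$, the sign $u$ is uniform and, independently, $\sigma=1$ with probability $p=1/20$. Let $w=(a,b)\in\mathbb Z_{20}\times\{-1,0,1\}$ and $z\in\mathbb Z_{20}$. Define two kernels.

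- Under $A(w\mid u,s')$, the component $a$ is uniform and independent of $b$. We set $b=(u-u')/2$ if $\sigma'=0$, and $b=u'$ if $\sigma'=1$.
- Under $B(z\mid w,\sigma)$, we set $z=a$ if $\sigma=0$, and draw $z$ uniformly if $\sigma=1$.

To make the kernels positive, replace each of $b$ and $z$ by a uniform value with a small probability $\epsilon_0>0$.

In the model $M$, the states $s_1,\dots,s_{n+1}$ are independent with law $\mu_0$, and
$$W_k\sim A(\cdot\mid u_k,s_{k+1}),\qquad Z_k\sim B(\cdot\mid W_k,\sigma_k).$$
Thus $u_k$ lies on $W_{k-1}\leftrightarrow W_k$, and $\sigma_k$ lies on $W_{k-1}\leftrightarrow Z_k$. The first and last states are private noise.

For a law $\mu$ on states, define
$$K_s(w,z,s')=\mu_0(s')A(w\mid u,s')B(z\mid w,\sigma),\qquad J_\mu=\sum_s\mu(s)K_s.$$
Factor this joint law as $J_\mu=B_\mu L_\mu$, where
$$B_\mu(z\mid w)=J_\mu(z\mid w),\qquad L_\mu(w,s'\mid z)=J_\mu(w)\,J_\mu(s'\mid w,z).$$
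Let $\mathcal T\mu(s')=\sum_wL_\mu(w,s'\mid z)$. This does not depend on $z$, because $J_\mu$ is invariant under a common shift of $a$ and $z$. The map $\mathcal T$ is smooth and describes one step of identification.

We write a subscript $0$ for $\mu=\mu_0$. Under $J_0$, the variables $z$ and $s'$ are independent given $w$. So $L_0=J_0(w,s')$ and $\mathcal T\mu_0=\mu_0$.

Write $\mu=\mu_0(1+\tau)$ with $\mathbb E\tau=0$. All expectations in this subsection use $\mu_0$. The derivative of $\mathcal T$ at $\mu_0$ sends $\tau$ to
$$s'\mapsto\sum_wJ_0(w\mid s')\big(\mathbb E[\tau\mid w]+\mathbb E[\tau\mid w,z,s']-\mathbb E[\tau\mid w,z]\big).$$
Put $m(b)=\mathbb E[u\mid b]$ and $g(a,z)=\mathbb E[\sigma-p\mid a,z]$. Let $\bar g$ be the uniform average of $g(a,z)$ over $a$. Under each conditioning above, $u$ and $\sigma$ remain independent. Substitution gives
$$u\mapsto0,\qquad \sigma-p\mapsto0,\qquad u(\sigma-p)\mapsto-\bar g\,\mathbb E[m(b)\mid s'].$$
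At $\epsilon_0=0$,
$$m(b)=\tfrac{19}{21}b,\qquad \mathbb E[b\mid s']=u'\big(\tfrac32\sigma'-\tfrac12\big),\qquad g(a,z)=0.95\text{ for }a\ne z,\qquad 0.9\le\bar g\le0.95.$$
The coefficient of $u'(\sigma'-p)$ in the image of $u(\sigma-p)$ is then $-\frac32\cdot\frac{19}{21}\bar g$. Its modulus lies in $[1.22,1.29]$.

By continuity, we can fix $\epsilon_0>0$ so that this coefficient $\lambda$ satisfies $1.2<|\lambda|<1.3$, and so that $m(1)g(0,1)>0$. By symmetry, $\mathbb E[m(b)\mid s']$ is odd in $u'$. If $t$ is the coefficient of $u(\sigma-p)$ in $\tau$, it follows that $\mathcal T$ acts as
$$\tau\mapsto\lambda t\,e+O(\|\tau\|^2),\qquad e=u(\sigma-p)+c_*u,$$
for a constant $c_*$.

Start from $\tau_1=t_1e$ with $t_1>0$, and let $\mu_{k+1}=\mathcal T\mu_k$. Let $t_*$ be a small constant. As long as $|t_k|\le t_*$, induction gives
$$\tau_k=t_ke+O(t_k^2),\qquad 1.1|t_k|\le|t_{k+1}|\le2|t_k|.$$
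Take $t_1<t_*/2$, and let $n$ be the first index with $|t_n|\ge t_*/2$. Then $n\to\infty$ as $t_1\to0$, and
$$t_1\le1.1^{-(n-1)}t_*,\qquad t_*/2\le|t_n|\le t_*,\qquad \|\mu_k-\mu_0\|=O(t_*)\ \text{ for }k\le n+1.\tag{6}$$

### C.2 Realizing the amplified error

Let $R^k_s$ be the law of $(W_k,Z_k,\dots,W_n,Z_n)$ in $M$ given $s_k=s$. Put $R^k_\mu=\sum_s\mu(s)R^k_s$. Then $R^{n+1}_s=1$ and
$$R^k_s(w,z,\cdot)=\sum_{s'}K_s(w,z,s')R^{k+1}_{s'}.$$
The law $R^1_{\mu_1}$ is defined by correlating $u_1$ with $\sigma_1$, which the graph forbids. We now generate the same law without that correlation. The auxiliary signs below adapt the parity idea in the hedge construction of Shpitser and Pearl (2006).

**Lemma C.1.** If $t_*$ is a sufficiently small absolute constant, there is an SCM $M'$ on the graph of Theorem 5.3, with mechanisms bounded below by an absolute positive constant, such that:

- its observational law is $R^1_{\mu_1}$;
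- under any intervention on $Z_{n-1}$, the pair $(W_n,Z_n)$ has law $R^n_{\mu_n}$;
- under $\mathrm{do}(W_n=w)$, the variable $Z_n$ has law $B_{\mu_n}(\cdot\mid w)$.

*Proof.* Place $(u_k,\alpha)$ on $W_{k-1}\leftrightarrow W_k$, and place $(\sigma_k,\beta)$ on $W_{k-1}\leftrightarrow Z_k$. Here $s_k\sim\mu_0$, and $\alpha,\beta$ are fresh vectors of independent uniform signs, of fixed length. Write $\Lambda_k$ for these two latents together. Note that $W_{k-1}$ sees all of $\Lambda_k$.

We build the mechanisms from $k=n$ down to $k=1$. Let $N_k(\cdot\mid\Lambda_k,y)$ be the resulting law of blocks $k,\dots,n$ when $Z_{k-1}$ is set to $y$. For a function $\Theta$ of $\Lambda_k$, define the signed measure
$$\langle\Theta\rangle_y=\mathbb E[\Theta(\Lambda_k)N_k(\cdot\mid\Lambda_k,y)].$$
We maintain three invariants for all $y$.

1. We have $\langle1\rangle_y=R^k_{\mu_k}$.
2. There are functions $\Gamma_{s,y_0}$ with $\langle\Gamma_{s,y_0}\rangle_y=\mathbf 1[y=y_0](R^k_s-R^k_{\mu_k})$ and $|\Gamma_{s,y_0}|\le C_1$.
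3. There are functions $\Phi_s$ with $\langle\Phi_s\rangle_y=R^k_s$ and $|\Phi_s-\mathbf 1[s_k=s]/\mu_0(s)|\le C_2t_*\le1$.

At $k=n+1$, take $\Gamma=0$ and $\Phi_s=\mathbf 1[s_k=s]/\mu_0(s)$. For the inductive step, write $\mu=\mu_k$, and mark objects at level $k+1$ with a prime.

*Mechanisms.* Let
$$E(w,s',z)=L_\mu(w,s'\mid z)-L_0(w,s')-J_\mu(w)\mu'(s')+J_0(w)\mu_0(s').$$
This array is $O(t_*)$. It sums to zero over $s'$. It also sums to zero over $w$, because $\mu'=\mathcal T\mu$. Put
$$A^\circ=J_\mu(w)+\sum_{s'}\mu_0(s')\big(A(w\mid u,s')-J_0(w)\big)\Phi'_{s'}+\sum_{s',z}E(w,s',z)\Gamma'_{s',z}.$$
The new mechanisms of $W_k$ and $Z_k$ are
$$A^*=A^\circ+\theta\sum_l\alpha_l\chi_l,\qquad B^*=B+B_\mu-B_0+\theta\sum_i\beta_i\psi_i(w,z).$$
The $\psi_i$ form a fixed basis of the functions of $(w,z)$ that sum to zero over $z$. The $\chi_l$ are of two types.

- Type one consists of $\mathbf 1[y=y_0]\,c(w)\,\Phi'_{s_0}$. Here $y_0$ and $s_0$ take all values, and $c$ ranges over a fixed basis of the zero-sum functions of $w$.
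- Type two consists of $c_1(w)\,\Gamma'_{s_0,0}/C_1$ for all $s_0$, where $c_1(w)=\mathbf 1[a=0]-\mathbf 1[a=1]$.

Both mechanisms sum to one and use only the inputs that the graph permits.

The $\chi_l$ are bounded by an absolute constant. Fix $\theta>0$ so that the sign terms have modulus at most a quarter of the smallest entry of $A$ and $B$. Below, $C_1$ and $C_2$ will depend only on $\theta$ and the base kernels. We have
$$A^\circ=A(w\mid u,s_{k+1})+O\big((1+C_1+C_2)t_*\big),\qquad B_\mu-B_0=O(t_*).$$
Choosing $t_*$ last therefore makes both mechanisms uniformly positive.

*Invariant 1.* Say that $\Theta$ *produces* an array $T(y,w,z,s')$ if $\langle\Theta\rangle_y(w,z,\cdot)=\sum_{s'}T\,R'_{s'}$. By construction, $N_k=B^*\langle A^*\rangle'_z$. The invariants at level $k+1$ give
$$\langle A^\circ\rangle'_z=\sum_{s'}\big(\mu_0(s')A+L_\mu-L_0\big)R'_{s'}.$$
The signs average out, so $\mathbf 1[s_k=s]/\mu_0(s)$ produces
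$$\tilde K_s=(B+B_\mu-B_0)\big(\mu_0(s')A+L_\mu-L_0\big).$$
Under $\mu_0$, the variables $u$ and $\sigma$ are independent. Averaging over them shows that the constant $1$ produces $B_\mu L_\mu=J_\mu$. This is invariant 1.

*Invariant 2.* Call $T$ *balanced* if $\sum_{w,z}T=0$ for all $y,s'$. If $\chi_l$ has type one, then $\alpha_l$ and $\alpha_l\beta_i$ produce, respectively,
$$\theta\,\mathbf 1[y=y_0,s'=s_0]\,c(w)B_\mu(z\mid w)\quad\text{and}\quad\theta^2\,\mathbf 1[y=y_0,s'=s_0]\,c(w)\psi_i(w,z).$$
For a balanced $T$, put $\bar T=\sum_zT$ and $c_0(w)=(-1)^a$. Then
$$T=\bar T\,B_\mu+c_0\cdot\big[c_0\,(T-\bar T B_\mu)\big].$$
Both $\bar T$ and $c_0$ sum to zero over $w$, and the bracket sums to zero over $z$. Hence every balanced $T$ is produced by a function bounded by $C_1\max|T|$, where $C_1$ depends only on $\theta$. This defines $C_1$.

Since $\sum_{w,z}K_s=\mu_0(s')$ for every $s$, the array $\mathbf 1[y=y_0](K_s-J_\mu)$ is balanced. Its entries have modulus at most $1$. This gives invariant 2.

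*Invariant 3.* It suffices to produce $T=K_s-\tilde K_s$ with a function of size $O(t_*)$. We have $T=O(t_*)$, with a constant depending only on the base kernels. Let $X(s')=\sum_{w,z}T$. Summing $\tilde K_s$ over $s'$, then $z$, then $w$ gives $1$. So $\sum_{s'}X(s')=0$.

Combine the signs of type two with coefficients $X(s_0)$. The terms involving $R'_{\mu'}$ cancel, so this combination produces
$$(\theta/C_1)\,\mathbf 1[z=0]\,c_1(w)B_\mu(0\mid w)\,X(s').$$
For small $\epsilon_0$ and $t_*$, the sum $\sum_wc_1(w)B_\mu(0\mid w)$ is close to $3(1-p)$ and so exceeds $1$. A bounded multiple of this combination therefore produces an array with the same sums $X(s')$ as $T$. The remainder is balanced and is $O(t_*)$, so the previous step produces it. This gives invariant 3, with a constant $C_2$ that does not depend on $k$.

Finally, treat the two halves of $\Lambda_1$ as private noise of $W_1$ and $Z_1$. Treat $\Lambda_{n+1}$ as private noise of $W_n$, and fix $y$ arbitrarily in the first block. Invariant 1 at $k=1$ and at $k=n$ gives the first two claims. Averaging $B^*$ over $(\sigma_n,\beta)$ gives the third. ∎

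### C.3 Proof of Theorem 5.3

The observational laws of $M$ and $M'$ are $R^1_{\mu_0}$ and $R^1_{\mu_1}$. By (6), their ratio is $1+O(t_1)=1+O(1.1^{-n})$ at every configuration.

Let $f=\mathbf 1[Z_n=1]$, and let $x$ assign $w=(0,1)$ to $W_n$. By shift symmetry, $\nu(\{Z_{n-1}\})=1/20$ in both models. The values of $\nu(\{W_n\})$ differ by
$$B_{\mu_n}(1\mid w)-B_0(1\mid w)=t_n\,B_0(1\mid w)\,m(1)\,g(0,1)+O(t_n^2).$$
By (6), for small fixed $t_*$ this difference is bounded away from zero, uniformly in $n$.

On a chain, $\nu(S)$ depends only on $\max S$. Put $\nu_j=\nu(\{j\})$ and $\nu_0=\nu(\emptyset)$. Then
$$\nu(S)=\nu_0+\sum_j(\nu_j-\nu_{j-1})\,\mathbf 1\big[S\cap\{j,\dots,d\}\ne\emptyset\big].$$
It follows that $\phi_i=\sum_{j\le i}(\nu_j-\nu_{j-1})/(d-j+1)$. In particular,
$$\phi_{W_n}-\phi_{Z_{n-1}}=\tfrac12\big(\nu(\{W_n\})-\nu(\{Z_{n-1}\})\big).$$
So one of these two do-Shapley values differs between $M$ and $M'$ by a constant. ∎

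For the misspecification claim in Section 6, let the true model be $M$ with $s_1$ drawn from $\mu_1$. This adds the confounder $W_1\leftrightarrow Z_1$ and multiplies each interventional probability of $M$ by $1+O(1.1^{-n})$. Its observational law is exactly that of $M'$, yet one of its do-Shapley values differs from that of $M'$ by a constant.
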